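# The Price of Hindsight: Worst-Case Space for Multi-Interval Queries on Monotone Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval query sketch lets its user pick the time frame after the stream has passed. We determine the worst-case cost of this freedom for monotone norms of the frequency vector. Let $s$ be the space needed to approximate the norm closely on an ordinary insertion-only stream. Allow an error of a small constant times the norm of the suffix containing the frame. For every fixed $j$, frames made of $j$ intervals can be served in $\tilde O(s^{2j})$ bits, and there are norms that require $\tilde\Omega(s^{2j})$ bits. For $j=1$, the lower bound holds for plain sliding windows and every constant factor below $2$, while factor $2+\varepsilon$ is known to cost only $\tilde O(s)$. Allowing a fixed factor $D\le j$ changes the exponent to $\Theta(j/D)$.

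For richer frames the gap is exponential. For every constant $D$, some monotone norm has interval queries in polylogarithmic space, yet approximating it within a factor $D$ takes polynomial space if a time-decay function is chosen at query time, or if the sketch must be mergeable. The hard norms are purpose-built from Reed–Muller codes, and our bounds concern space only.

**Keywords:** interval queries; sliding window; monotone norms; time decay; lower bounds

## 1 INTRODUCTION

A network operator usually learns which period matters only after it has ended. The Interval Query (IQ) model is designed for this situation. Ivkin, Ben Basat, Liu, Einziger, Friedman and Braverman [15] showed that $L_2$ heavy hitters can be found on any interval of the recent window, at a cost of only $\mathrm{poly}(\varepsilon^{-1}\log n)$ times the space of ordinary streaming. Their wider goal was to let the user choose both the measurement task and the time frame at query time.

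Two questions follow from this goal. First, is it always cheap to postpone the choice of the frame? Second, does it remain cheap when the frame is more than one interval? An analyst may ask for the same hour on several days, for a day with an attack cut out, or for a weighting that favors recent traffic.

We study both questions for *monotone norms* of the frequency vector. These include the $L_p$, top-$k$, Orlicz and cascaded norms. The existing evidence points to positive answers. Every monotone norm can be moved to sliding windows with polylogarithmic overhead if a factor $2+\varepsilon$ is acceptable [17], and for symmetric norms the factor $2$ can be removed [7]. For sums, quantiles and $L_1$ heavy hitters, window queries already yield every decay function [10, 12].

We show that both answers are negative, and we find the exact worst-case exponent. Below, $s$ is the insertion-only space of the norm and $n$ is the window size. Errors on frames are measured as in [15] (Definition 2.1). Our contributions are as follows.

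- **Sliding windows can square the space.** There are monotone norms with a $(1+o(1))$-approximation in $\tilde O(s)$ bits on insertion-only streams that need $\Omega(s^2)$ bits on sliding windows for every constant factor below $2$ (Theorem 3.4). Hence the factor $2$ in [17] is optimal for norms. We know of no earlier polynomial gap between these models for a monotone norm.
- **Each further interval costs another factor $s^2$.** For every fixed $j$ and sufficiently small constant error, the worst-case space for unions of $j$ intervals is $\tilde\Theta(s^{2j})$ (Theorems 3.4 and 3.6).
- **Approximation divides the exponent.** For fixed $1\le D\le j$, allowing a factor $D$ gives worst-case space $s^{\Theta(j/D)}$, up to polylogarithmic factors (Theorem 3.7).
- **Richer frames can cost exponentially more.** For every constant $D$, there is a monotone norm with polylogarithmic-space interval queries for which factor $D$ needs $n^{\Omega(1)}$ bits in three settings: unions of $O(\log n)$ intervals, decay functions chosen at query time, and mergeable sketches (Theorem 3.8).

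The communication arguments behind these lower bounds are short. The main work is to construct a norm that makes them possible while staying easy on *every* insertion-only stream. Our algorithm for this norm performs local list decoding along a curve that it chooses after much of the relevant data has gone by.

**Paper Roadmap:** Section 2 defines the models and reviews earlier work. Section 3 constructs the norm, gives its streaming algorithm, and proves the bounds. Section 4 discusses limitations. Appendix A states the three external theorems that we use.

## 2 BACKGROUND

### 2.1 Monotone Norms

A stream is a sequence of packets with identifiers in $[N]$. For a set $R$ of positions, $x[R]\in\mathbb Z_{\ge0}^N$ is the frequency vector of the packets in $R$.

A norm $f$ is *monotone* if $|x|\le|x'|$ coordinatewise implies $f(x)\le f(x')$. Without monotonicity a norm can simulate deletions, which are already hard on sliding windows [13].

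We let $U$ be a number such that $1/U\le f(e_i)\le U$ for every basis vector $e_i$. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nNU/\varepsilon)$, which may depend on the fixed parameters $j$ and $D$.

### 2.2 Streaming Computation Models

Algorithms make one pass and must succeed with probability $2/3$ on each fixed stream and query. Space is the number of bits kept between packets, including random seeds. The norm is known in advance, and running time is not restricted. Approximating a value $V$ *within a factor $D$* means returning a number in $[V/D,V]$.

**Insertion-Only Model:** At time $t$ the algorithm estimates $f(x[1,t])$.

**Sliding Window Model:** At time $t$ it estimates $f(x[t-n+1,t])$.

**Interval Query Model:** A *frame of order $j$* is a union of at most $j$ intervals inside the current window. It is revealed at query time.

*Definition 2.1.* An algorithm is *$(D,\varepsilon)$-approximate for order $j$* if, given at time $t$ a frame $R$ of order $j$ with first position $t_1$, it returns a number in

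$$\Big[\,f(x[R])/D-\varepsilon F,\ \ f(x[R])+\varepsilon F\,\Big],\qquad F=f(x[t_1,t]).$$

The case $D=j=1$ is the guarantee of [15]. An additive term is needed even for $L_2$ [15, Theorem 3.1].

**Query-Time Decay:** The query is a nonincreasing function $\omega:\{0,\dots,n-1\}\to[0,1]$. A packet of age $\tau$ receives weight $\omega(\tau)$, and the algorithm estimates the norm of the weighted frequency vector.

**Mergeable Sketches:** Streams are sketched separately with shared randomness. From the sketches of any collection of streams, one must estimate the norm of the sum of their frequency vectors. Linear sketches are a special case.

### 2.3 Sliding Window Frameworks and Related Work

Exponential Histograms [13] merge the sketches of disjoint buckets. Smooth Histograms [6] run an insertion-only algorithm from several starting points, and apply to functions that satisfy a smoothness condition. Interval queries go back to [19], and [15] adapts both frameworks to them by adding or subtracting Count Sketches.

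The closest general result is that of Krauthgamer and Reitblat [17]. They replace smoothness by subadditivity and obtain the factor $2+\varepsilon$ mentioned above. For symmetric norms, the sliding window bound of [7] matches the insertion-only bound of [4] up to $\mathrm{poly}(\varepsilon^{-1}\log n)$ factors. Large gaps between the two models are known for the maximum value [13] and the metric diameter [11], but neither is a norm of the frequency vector. Gaps between streaming and sketching are also known for other kinds of problems [14, 16].

Our construction borrows four ideas.

- Guarding a table lookup with an equality test separates one-way from simultaneous communication [3].
- Reed–Muller codes can be locally list decoded [22].
- One can remember a random point of a low-degree extension and later pass a curve through it and a query point, as in [21] and in streaming interactive proofs [8].
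- One can start tracking an object only after it becomes heavy, as in [5] and [15, Algorithm 3].

## 3 INTERVAL BOUNDS AND ALGORITHMS

We first define a family of norms and show that they are easy on insertion-only streams. We then prove the lower bound for $j$ intervals, match it with a histogram, and extend both results.

### 3.1 A hard norm

The coordinates are divided into $k$ *slots*. In a hard stream, every slot receives an encoding of the same large table. Certain sets of slots serve as *addresses*. When the slots of an address stand out from the rest, the norm reveals the corresponding row of the table.

On an insertion-only stream, an address can come to stand out only through new packets in its slots. The lookup matters only if these packets correlate with a codeword, and then the algorithm can decode the row from them. A time frame, however, can make an address stand out by *removing* packets, which gives the algorithm no information about the table.

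**Parameters.** Fix nonempty sets $S_1,\dots,S_M\subseteq[k]$ with $M\ge2$, and a row length $b\ge1$. Fix an integer $h\ge\log_2M$ larger than a suitable absolute constant, and a number $\Lambda\in[1,h]$. For $a\in\mathbb R^k_{\ge0}$, let $\varphi_v(a)$ be the average of $a_i$ over $i\in S_v$.

**Masks.** Each address $v$ has a mask $\mu_v$, which is the level it must exceed to stand out. We use one of two choices:

$$\text{prefix masks: }\ \mu_v(a)=\max_{u<v}\varphi_u(a);\qquad \text{top masks: }\ \mu_v(a)=\frac1h\max_{G\subseteq[M],\,|G|\le h}\ \sum_{u\in G}\varphi_u(a).$$

An empty maximum is $0$. In both cases $\mu_v$ is monotone, sublinear and at most $\|a\|_\infty$. Moreover, for every $a\ge0$,

$$\text{at most } h \text{ addresses satisfy }\ \varphi_v(a)>\mu_v(a)+\|a\|_\infty/h. \tag{1}$$

For prefix masks, the values $\varphi_v(a)\in[0,\|a\|_\infty]$ of such addresses increase in steps larger than $\|a\|_\infty/h$. For top masks, $h$ values cannot all exceed the average of the $h$ largest.

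**Inner code.** Let $\mathbb F$ be a prime field of size $q\in[h^{13},2h^{13}]$, and let $\mathbb K$ be a prime field of size between $qb$ and $2qb$. Let $\mathcal H=\mathbb R^{\mathbb K\times\mathbb K}$, with the standard inner product divided by $|\mathbb K|$.

Regard $\alpha\in\mathbb F^b$ as a list of integers in $[0,q)$, and hence as the coefficients of a polynomial over $\mathbb K$ of degree less than $b$. Let $E(\alpha)\in\mathcal H$ be the indicator of the graph of this polynomial. Then $\|E(\alpha)\|=1$, and $\langle E(\alpha),E(\alpha')\rangle\le1/q$ for $\alpha\ne\alpha'$.

For functions $\xi,\xi'$ from a finite set $Z$ to $\mathcal H$, we always use the inner product $\mathbf E_{\zeta\in Z}\langle\xi(\zeta),\xi'(\zeta)\rangle$ and its norm.

**Curves.** Put $m=\lceil\log_hM\rceil\le h$ and $\ell=2h^7$. Give each address a distinct point $\pi_v\in\{0,\dots,h-1\}^m\subseteq\mathbb F^m$.

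A *$v$-curve* is a polynomial map $C:\mathbb F\to\mathbb F^m$ of degree at most $\ell$ with $C(0)=\pi_v$. Arbitrary values at $\ell$ distinct nonzero arguments determine exactly one $v$-curve. So, for a uniformly random $v$-curve, the values at such arguments are independent and uniform.

For a polynomial map $Q:\mathbb F\to\mathbb F^b$ of degree at most $h^2\ell$, we view $E\circ Q$ as a function on $\mathbb F\setminus\{0\}$. It is a unit vector. For two distinct such maps,

$$\langle E\circ Q,E\circ Q'\rangle\le\frac{h^2\ell}{q-1}+\frac1q\le\eta:=\frac1{2h^3}. \tag{2}$$

Let $\mathcal Q$ be the set of these maps with $Q(0)\ne0$. Note that $\log|\mathcal Q|\le b\cdot\mathrm{poly}(h)$.

**The norm.** A vector consists of slot vectors $x_1,\dots,x_k:\mathbb F^m\to\mathcal H$, a probe vector $y\in\mathbb R^{[M]\times[b]}$, and one filler coordinate $z$. Let $B=q^m|\mathbb K|$. For a nonnegative vector, define

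$$a_i=\|x_i\|,\qquad A=\max_ia_i,\qquad X_v=\frac1{|S_v|}\sum_{i\in S_v}x_i,$$

$$Y_v=\sum_{r}y_{v,r},\qquad Y_v(Q)=\sum_{r:\,Q(0)_r=1}y_{v,r}.$$

For a $v$-curve $C$, view $X_v\circ C$ as a function on $\mathbb F\setminus\{0\}$ and set

$$V_v(C)=\max\Big\{\mu_v(a)+Y_v,\ \ \max_{Q\in\mathcal Q}\big(\langle E\circ Q,\,X_v\circ C\rangle+Y_v(Q)\big)\Big\}.$$

With $C$ a uniformly random $v$-curve, the norm is

$$f=\max\Big\{\frac A\Lambda,\ \ \|y\|_1,\ \ \frac z{kB},\ \ \max_v\mathbf E_CV_v(C)\Big\}. \tag{3}$$

Every term is monotone and sublinear on nonnegative vectors, and the first three terms vanish together only at $0$. Applying (3) to the absolute values of the coordinates therefore gives a monotone norm. Since $q^m\le(Mh)^{14}$, the quantities $N$, $U$ and $B$ are at most $(kMbh)^{O(1)}$.

**Encoding a table.** Let $T\in\{0,1\}^{M\times b}$ have rows $T_v$. Interpolate a polynomial map $P:\mathbb F^m\to\mathbb F^b$, of degree less than $h$ in each variable, with $P(\pi_v)=T_v$ for all $v$. Its total degree is at most $h^2$. The *codeword* $c_T=E\circ P$ is a $0/1$ vector of norm $1$, and inserting it into a slot takes $B$ packets.

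**Lemma 3.1.** *Let $w\in[0,1]^k$, and let $x_i=w_ic_T$ for all $i$.*

*(a) Use prefix masks and $\Lambda=1$. Let $y=e_{v,r}$ and $0\le z\le kB$. Then $f\le2$. Suppose also that $w=1$ on $S_v$ and $\varphi_u(w)\le\rho$ for all $u<v$. Then $f=2$ if $T_{v,r}=1$, and $f\le1+\max(\rho,\eta)$ otherwise.*

*(b) Use top masks and $b=1$. Let $y=0$ and $z=0$. Then $f\le1$. Suppose also that $w=1$ on $S_v$ and $\varphi_u(w)\le\rho$ for all $u\ne v$. Then $f=1$ if $T_v=1$, and $f\le\max(1/\Lambda,\rho+1/h)$ otherwise.*

*Proof.* We have $a=w$. For every $u$-curve $C$,

$$X_u\circ C=\varphi_u(w)\cdot E\circ(P\circ C),$$

where $P\circ C$ has degree at most $h^2\ell$ and takes the value $T_u$ at $0$. Thus $\langle E\circ Q,X_u\circ C\rangle$ equals $\varphi_u(w)$ if $Q=P\circ C$. By (2), it is at most $\eta\varphi_u(w)$ otherwise. In particular $V_u(C)\le1+Y_u$, which gives both unconditional bounds.

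(a) If $T_{v,r}=1$, then $Q=P\circ C$ lies in $\mathcal Q$ and gives $V_v(C)=2$. Suppose $T_{v,r}=0$. Then $P\circ C$ contributes at most $1$, every other $Q$ contributes at most $1+\eta$, and the mask term is at most $1+\rho$. All the other terms of (3) are at most $1$.

(b) If $T_v=1$, then $Q=P\circ C$ gives $V_v(C)=1$. If $T_v=0$, then $P\circ C\notin\mathcal Q$ for every $v$-curve, so the inner products at address $v$ are at most $\eta\le1/h$. The inner products at other addresses are at most $\rho$, and the mask is at most $\rho+1/h$. □

### 3.2 Insertion-only algorithm for the hard norm

The algorithm cannot store the table. It cannot even store one row per slot. Instead, it sketches every slot at a few random *anchor* points that do not depend on any address.

When an address $v$ begins to stand out, the algorithm draws a $v$-curve through the anchors. It sketches the later packets along this curve, and from that sketch it obtains a short list of candidates $Q$. The anchors are random points of the curve, so they reveal how well each candidate agrees with *all* the packets, including the earlier ones. A map outside the list has little support in the later packets, so it cannot noticeably beat the mask.

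**Lemma 3.2.** *If $A>0$ and $\|\xi\|^2\le hA^2$, then at most $2h^3$ maps $Q\in\mathcal Q$ satisfy $\langle E\circ Q,\xi\rangle\ge A/h$.*

*Proof.* Suppose there are $L\ge1$ such maps, and add up their vectors $E\circ Q$. By (2) and Cauchy–Schwarz,

$$(LA/h)^2\le(L+L^2\eta)\,hA^2.$$

Hence $L\le h^3+L/2$. □

All sketches in Algorithm 1 are the linear sketches of Theorem A.1. They use independent seeds, except that the $k$ anchor sketches of one repetition share a seed.

**Algorithm 1** Estimating (3) on an insertion-only stream of length at most $n$

*Maintain:*

1. The exact values of $\|y\|_1$ and $z$.
2. A *norm sketch* of each slot, giving $\hat a_i=(1\pm1/h)a_i$ with failure probability $1/(100kn)$ at each time. Put $\hat A=\max_i\hat a_i$. Call $v$ *active* if $\varphi_v(\hat a)>\mu_v(\hat a)+\hat A/h$.

*In each of $h^4$ independent repetitions, also maintain:*

3. Independent uniform anchors $p_1,\dots,p_\ell\in\mathbb F^m$. For each slot $i$, keep an *anchor sketch* of $(x_i(p_1),\dots,x_i(p_\ell))$, with accuracy $h^{-2}$ and failure probability $h^{-4}$.
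4. $h^6$ independent reservoir samples of the probe packets.
5. A curve and a *curve sketch* for each active address $v$. When a packet makes $v$ active, choose a uniform tuple of distinct nonzero $\zeta_1,\dots,\zeta_\ell$, and let $C$ be the $v$-curve with $C(\zeta_g)=p_g$ for all $g$. Let $X_v^{\rm new}$ be the part of $X_v$ contributed by this packet and all later ones. Sketch $X_v^{\rm new}\circ C$ with accuracy $h^{-2}$ and failure probability $1/(h|\mathcal Q|)$. Discard both the curve and the sketch when $v$ becomes inactive.

*Query:*

6. For each address $v$ and each repetition, list the maps $Q\in\mathcal Q$ whose estimated inner product $\langle E\circ Q,X_v^{\rm new}\circ C\rangle$ exceeds $3\hat A/h$. The list is empty if $v$ is inactive.
7. Give each listed $Q$ a score, namely an estimate of
$$\frac1\ell\sum_{g=1}^{\ell}\langle E(Q(\zeta_g)),X_v(p_g)\rangle+Y_v(Q).$$
The first term is estimated from the average of the anchor sketches over $S_v$, and the second from the reservoir samples.
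8. Estimate $Y_v$ by $\hat Y_v$ from the reservoir samples. Let $\hat V_v$ be the maximum of $\mu_v(\hat a)+\hat Y_v$ and the scores.
9. Return (3), with $\hat A$ in place of $A$, and with the average of $\min(\hat V_v,\hat A+\|y\|_1)$ over the repetitions in place of $\mathbf E_CV_v(C)$.

**Theorem 3.3.** *On every insertion-only stream of length at most $n$, Algorithm 1 returns $(1\pm O(\Lambda/h))f$ with probability at least $2/3$. It uses $(k+b)\cdot\mathrm{poly}(h,\log(nN))$ bits.*

*Proof.* By (1), at most $h$ addresses are active at any time. A curve sketch takes $b\cdot\mathrm{poly}(h,\log(nN))$ bits. Every other sketch, curve or sample takes $\mathrm{poly}(h,\log(nN))$ bits. This gives the space bound.

Put $\delta=1/h$. Fix the seeds of the norm sketches, and assume that these sketches are accurate at all times. This has probability at least $0.99$. The activation times are now fixed, and they are independent of all the remaining randomness.

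Unless stated otherwise, quantities refer to the query time. Let $W=A+\|y\|_1$, so that $W\le(\Lambda+1)f$. We may assume $A>0$, since otherwise $f=\max(\|y\|_1,z/(kB))$ and the output is exact.

Fix an address $v$ and one repetition. Write $X=X_v$, and note that $\|X\|\le\varphi_v(a)\le A$.

*The earlier packets.* If $v$ is active, write $X=X^{\rm old}+X^{\rm new}$ according to its last activation. If it is inactive, put $X^{\rm old}=X$ and $X^{\rm new}=0$, and draw a curve as in step 5 for the analysis only.

In both cases, $X^{\rm old}$ is the value of $X_v$ at a moment when $v$ was inactive. Let $a'\le a$ be the slot norms at that moment, and let $\hat a'$ be their estimates. Then

$$\|X^{\rm old}\|\le\varphi_v(a')\le\varphi_v(\hat a')+\delta A\le\mu_v(\hat a')+\delta(1+\delta)A+\delta A\le\mu_v(a)+4\delta A. \tag{4}$$

*The distribution of the curve.* For each fixed tuple $(\zeta_g)$, the uniform anchors produce a uniform $v$-curve. Therefore $C$ is uniform and independent of $(\zeta_g)$. Given $C$, the anchors are the values of $C$ at $\ell$ nonzero arguments sampled without replacement.

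*Five good events.* With probability $1-O(\delta)$, all of the following hold.

(i) $\|X\circ C\|^2\le hA^2$ and $\frac1\ell\sum_g\|X(p_g)\|^2\le hA^2$.

Both left sides have expectation $\|X\|^2\le A^2$, so this follows from Markov's inequality. Since $0\le X^{\rm new}\le X$, we also get $\|X^{\rm new}\circ C\|^2\le hA^2$. By Lemma 3.2, the set

$$\mathcal L(C)=\{Q\in\mathcal Q:\langle E\circ Q,X^{\rm new}\circ C\rangle\ge\delta A\}$$

then has at most $2h^3$ elements. This set depends only on $C$.

(ii) $\mathbf E_{\zeta\neq0}\|X^{\rm old}(C(\zeta))\|\le\|X^{\rm old}\|+\delta A$.

The left side is an average of $q-1$ pairwise independent terms. Each has mean at most $\|X^{\rm old}\|$ and second moment at most $A^2$. By Chebyshev's inequality, the failure probability is at most $h^2/(q-1)$.

(iii) The curve sketch, if there is one, has error at most $\delta A$ for every $Q\in\mathcal Q$.

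This follows from (i), the bound $h^{-2}\sqrt h\,A\le\delta A$, and a union bound over $\mathcal Q$.

(iv) For every $Q\in\mathcal L(C)$,

$$\frac1\ell\sum_g\langle E(Q(\zeta_g)),X(p_g)\rangle=\langle E\circ Q,X\circ C\rangle\pm\delta A.$$

Condition on any $C$ with $\|X\circ C\|^2\le hA^2$. The left side is then an unbiased sample mean with variance at most $hA^2/\ell$. The total failure probability is at most $2h^3\cdot h^3/\ell=\delta$.

(v) For every $Q\in\mathcal L(C)$, the anchor sketches estimate the left side of (iv) within $\delta A$. The reservoir samples estimate $Y_v$ and all these $Y_v(Q)$ within $\delta\|y\|_1$.

These sketches and samples use randomness independent of $C$ and $(\zeta_g)$. Under (i) there are $O(h^3)$ estimates, and each fails with probability at most $h^{-4}$.

*Accuracy of one repetition.* Assume (i)–(v). By (iii), every listed map belongs to $\mathcal L(C)$. By (iv) and (v), its score is within $2\delta W$ of its term in $V_v(C)$. The mask term is also estimated within $\delta W$.

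Now let $Q$ be unlisted. By (iii), $\langle E\circ Q,X^{\rm new}\circ C\rangle\le5\delta A$. Each $E(Q(\zeta))$ is a unit vector, so (ii) and (4) give

$$\langle E\circ Q,X\circ C\rangle+Y_v(Q)\le\mathbf E_{\zeta\neq0}\|X^{\rm old}(C(\zeta))\|+5\delta A+Y_v\le\mu_v(a)+Y_v+10\delta A.$$

Dropping the unlisted maps thus lowers the maximum by at most $10\delta A$. Hence $\hat V_v=V_v(C)\pm O(\delta W)$.

*Averaging.* We always have

$$V_v(C)\le\|y\|_1+\max\big(A,\ \mathbf E_{\zeta\ne0}\|X(C(\zeta))\|\big).$$

The variance bound of (ii), applied to $X$, shows that truncating $V_v(C)$ at $W$ changes its expectation by at most $A/\sqrt{q-1}\le\delta A$.

The truncated estimate of step 9 always lies in $[0,2W]$. With probability $1-O(\delta)$, it is within $O(\delta W)$ of $\min(V_v(C),W)$. So its expectation is $\mathbf E_CV_v(C)\pm O(\delta W)$.

By Hoeffding's inequality, the average of $h^4$ repetitions is within $\delta W$ of this expectation, except with probability $2e^{-h^2/2}$. Take a union bound over the $M\le2^h$ addresses. The output then has error $O(\delta W)=O(\Lambda/h)f$. □

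### 3.3 Lower bound

Each endpoint of a frame can select one slot out of $s$. A frame of order $j$ that ends at the current time has $2j-1$ free endpoints. It can therefore select one of $s^{2j-1}$ rows, each of $s$ bits.

**Theorem 3.4.** *Fix $j\ge1$. For every sufficiently large $s$, there are a monotone norm $f$ and a window size $n$, with $n,N,U\le s^{O(j)}$, such that:*

1. *On insertion-only streams of length $\mathrm{poly}(n)$, the norm can be approximated within $1\pm1/\log s$ in $s\cdot\mathrm{polylog}\,s$ bits.*
2. *Every $(1,\frac1{8j})$-approximate algorithm for order $j$ uses $\Omega(s^{2j})$ bits.*
3. *If $j=1$, every sliding window algorithm that approximates $f$ within a factor $2-1/\log s$ uses $\Omega(s^2)$ bits.*

*Proof.* Let $d=2j-1$. The slots are the pairs $(g,i)\in[d]\times[s]$, so $k=ds$. The addresses are the tuples $v\in[s]^d$ in lexicographic order, with $S_v=\{(g,v_g):g\in[d]\}$.

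Use prefix masks, and set $\Lambda=1$, $b=s$, $h=\lceil\log^2s\rceil$ and $n=kB+1$. Part 1 follows from Theorem 3.3.

For part 2 we reduce from INDEX (Theorem A.2). Alice holds a table $T$ with $Mb=s^{2j}$ bits. She inserts $c_T$ into every slot, one group $g$ after another. Within an odd group she visits the slots in increasing order of $i$, and within an even group in decreasing order. She then sends the memory state to Bob.

Bob wants $T_{v,r}$. He appends one probe packet $(v,r)$, and asks for the frame consisting of this packet and all slots $(g,i)$ with $i\ge v_g$.

This frame takes a suffix of each odd group and a prefix of each even group. The pieces in groups $2c-1$ and $2c$ join into one interval, and the piece in group $d$ joins the probe packet. So the frame has order $j$.

Let $w$ be the indicator of the slots in the frame. Then $w=1$ on $S_v$. If $u<v$, then $u_g<v_g$ for some $g$, so $\varphi_u(w)\le1-1/d$. By Lemma 3.1(a), the frame has norm $2$ if $T_{v,r}=1$, and norm at most $1+\max(1-1/d,\eta)$ otherwise.

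These values differ by more than $1/(2j)$. The same lemma gives $F\le2$, so the permitted error is at most $1/(4j)$. Bob therefore learns $T_{v,r}$, and the state must have $\Omega(s^{2j})$ bits.

For part 3 we have $d=1$. Bob appends $(v-1)B$ filler packets and then the probe. Exactly the slots $1,\dots,v-1$ have now expired. By Lemma 3.1(a) with $\rho=0$, the window has norm $2$ or at most $1+\eta$, according to the value of $T_{v,r}$. Finally, $2/(1+\eta)>2-1/\log s$. □

### 3.4 Histogram based algorithm

We now show that the exponent $2j$ cannot be increased. The algorithm keeps a histogram in the style of [6, 13], and runs one copy of the insertion-only algorithm for each frame whose endpoints are bucket boundaries. No smoothness assumption is needed, because a norm that required many buckets would already be hard on insertion-only streams.

In this subsection we assume $n\ge64$ and $s\ge\log n$.

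**Lemma 3.5.** *Let $f$ be a monotone norm that can be approximated within $1\pm\frac14$ in $s$ bits on insertion-only streams of length at most $n^2$. Suppose that a stream of length at most $2n$ has norm $G>0$ and contains $\kappa$ disjoint intervals, each of norm at least $\lambda G$, where $0<\lambda\le1$. Then $\kappa=O(s/\lambda^2)$.*

*Proof.* We may assume $\lambda^{-2}<\kappa\le2n$. Consider set disjointness on $[\kappa]$ with $p=\lceil2/\lambda\rceil$ players. For each element in their set, a player inserts the packets of the corresponding interval. The player then passes on the state. The resulting stream has length at most $2n(p+1)\le n^2$.

If the sets are disjoint, its norm is at most $G$ by monotonicity. If they share an element, its norm is at least $p\lambda G\ge2G$ by monotonicity and homogeneity. The algorithm distinguishes these cases, so Theorem A.3 gives $ps=\Omega(\kappa/p)$. □

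We start a new copy of the data structure every $n$ packets and retire it after $2n$ packets. Thus we only need to handle streams of length at most $2n$.

Let $\mathcal A$ be the insertion-only algorithm with accuracy $1\pm\varepsilon/4$, amplified by taking the median of $O(j\log n)$ copies. Put $\lambda=\varepsilon/(8j)$.

The structure keeps a set of positions called *checkpoints*, initially $\{1\}$. An increasing tuple $(c_1,c_2,\dots)$ of at most $2j$ checkpoints describes the set $[c_1,c_2)\cup[c_3,c_4)\cup\cdots$. If the tuple has odd length, its last interval extends to the current time.

For each tuple of length less than $2j$, including the empty tuple, we store the state of $\mathcal A$ on the set it describes. For each tuple of length $2j$ we store only the output, to relative accuracy $\varepsilon/8$. We write $\hat f$ for the resulting estimates.

**Algorithm 2** Frames of order $j$ for any monotone norm

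*Update at time $t$:*

1. Feed the packet to all tuples of odd length.
2. Add the checkpoint $t+1$. For each tuple of length less than $2j$, create its extension by $t+1$ from a copy of its state.
3. While some three consecutive checkpoints $c<c'<c''$ satisfy $\hat f([c,c''))\le\lambda\hat f([c'',t])$, delete $c'$ and all tuples that contain it.

*Query:*

4. Write the frame as a disjoint union of half-open intervals. Round each endpoint up to a checkpoint, and cancel equal endpoints in pairs. Return the estimate of the resulting tuple.

**Theorem 3.6.** *Fix $j\ge1$, and let $0<\varepsilon\le\frac12$. Let $f$ be a monotone norm that can be approximated within $1\pm\varepsilon/4$ in $s$ bits on insertion-only streams of length at most $n^2$. Then Algorithm 2 is $(1,\varepsilon)$-approximate for order $j$ and uses $\tilde O((s/\varepsilon^2)^{2j})$ bits.*

*Proof.* Imagine that no tuple is ever deleted. Each tuple then holds a valid run of $\mathcal A$ on a fixed substream. There are $n^{O(j)}$ pairs of a tuple and a time. So with probability $1-1/\mathrm{poly}(n)$, all estimates have relative error at most $\varepsilon/2\le1/4$. We assume this event. Outside it, the algorithm may stop if it exceeds its space bound.

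Call the interval between two consecutive checkpoints a *bucket*. A bucket with more than one packet was created in step 3. At that time its norm was at most $2\lambda$ times the norm of the suffix following it. By monotonicity this remains true.

An endpoint moves in step 4 only if it lies strictly inside such a bucket. The suffix following that bucket is contained in $[t_1,t]$. So rounding changes the norm of the frame by at most $2j\cdot2\lambda F=\varepsilon F/2$. The rounded frame lies in $[t_1,t]$, so estimating it adds an error of at most $\varepsilon F/2$.

It remains to count the buckets. Join consecutive buckets into disjoint pairs. After step 3, each pair has norm at least $\frac35\lambda$ times the norm of the suffix following it.

Consider the pairs for which this suffix has norm in $[2^g,2^{g+1})$. All but the oldest of them lie in one suffix of norm $G<2^{g+1}$, and each has norm at least $\lambda G/4$. By Lemma 3.5, there are $O(s/\lambda^2)$ such pairs.

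There are $O(\log(nU))$ values of $g$, and at most one pair is followed by an empty suffix. Hence there are $\kappa=\tilde O(s/\varepsilon^2)$ checkpoints. The total space is $\tilde O(s\kappa^{2j-1}+\kappa^{2j})$. □

### 3.5 Extending to coarser approximations

A frame can be split into smaller frames that are estimated separately. Up to a constant in the exponent, this is the best general way to trade accuracy for space.

**Theorem 3.7.** *Fix integers $1\le D\le j$.*

1. *Under the assumptions of Theorem 3.6, there is a $(D,\varepsilon)$-approximate algorithm for order $j$ that uses $\tilde O((s/\varepsilon^2)^{2\lceil j/D\rceil})$ bits.*
2. *For every sufficiently large $s$, there are a monotone norm and a window size, with $n,N,U\le s^{O(j)}$, for which part 1 of Theorem 3.4 holds and every $(D,\frac1{4D})$-approximate algorithm for order $j$ uses $\Omega(s^{j/(8D)})$ bits.*

*Proof.* For part 1, split the frame into at most $D$ frames of order $\lceil j/D\rceil$. Estimate each by Theorem 3.6 and return the maximum. By monotonicity and the triangle inequality, the largest of their norms lies in $[f(x[R])/D,f(x[R])]$. Each estimate has error at most $\varepsilon F$.

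For part 2 we use the polynomial designs of [20]. Take a prime $\sigma\in[s,2s]$, and let $r=\lfloor j/(8D)\rfloor$. The slots are the elements of $[j]\times\mathbb F_\sigma$. The sets $S_v$ are the graphs, on $j$ fixed points, of the polynomials over $\mathbb F_\sigma$ of degree at most $r$.

There are $M=\sigma^{r+1}\ge s^{j/(8D)}$ such sets. Each has size $j$, and any two share at most $r$ slots. Use top masks, and set $b=1$, $\Lambda=4D$, $h=\lceil\log^2s\rceil$ and $n=kB$. Theorem 3.3 gives the insertion-only algorithm.

Alice holds $T\in\{0,1\}^M$ and inserts $c_T$ into each slot in turn. Bob wants $T_v$, and asks for the union of the $j$ slots of $S_v$. Lemma 3.1(b) applies with $\rho=1/(8D)$. The frame has norm $1$ if $T_v=1$ and at most $1/(4D)$ otherwise. Also $F\le1$.

So the answer is at least $3/(4D)$ in the first case and at most $1/(2D)$ in the second. Theorem A.2 gives the bound $\Omega(M)$. □

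### 3.6 Extending to a wider class of queries

With logarithmically many slots, there can still be polynomially many addresses. This gives an exponential gap.

**Theorem 3.8.** *Fix an integer $D\ge1$. There is $c>0$ such that, for infinitely many $n$, some monotone norm with $N,U\le\mathrm{poly}(n)$ has the following properties.*

*It can be approximated within $1\pm1/\log n$ in $\mathrm{polylog}\,n$ bits, both on insertion-only streams of length $\mathrm{poly}(n)$ and on sliding windows. For each fixed $j$, it has a $(1,1/\log n)$-approximate algorithm for order $j$ that uses $\mathrm{polylog}\,n$ bits.*

*However, each of the following requires $\Omega(n^c)$ bits:*

1. *a $(D,\frac1{4D})$-approximate algorithm for frames of order $\lceil\log_2 n\rceil$;*
2. *a mergeable sketch that approximates the norm within a factor $D$;*
3. *an approximation within a factor $D$ under query-time decay.*

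*Proof.* Let $L$ be large. Choose $M=\lfloor\exp(L/(32D)^2)\rfloor$ random words of length $L$ over an alphabet of size $32D$. By Hoeffding's inequality, two of them agree in more than $L/(16D)$ positions with probability at most $\exp(-2L/(32D)^2)$. So there is a choice in which no pair does.

Let the slots be the $k=32DL$ pairs of a position and a letter. Let $S_v$ be the graph of the $v$-th word. Use top masks, and set $b=1$, $\Lambda=4D$ and $h=L^2$. Put

$$\beta=16D,\qquad n=B\sum_{i=1}^k\beta^{k-i}.$$

Then $2^L\le n\le2^{O(L)}$, so $M=n^{\Omega(1)}$ and $N,U\le\mathrm{poly}(n)$.

Theorem 3.3 gives accuracy $O(1/\log^2n)$ in polylogarithmic space on insertion-only streams. Theorem 3.6 gives the other upper bounds, since the window is a frame of order $1$ with $F=f(x[R])$.

(1) Use the reduction of Theorem 3.7 with these sets. The frames have order $L\le\log_2n$, and the bound is $\Omega(M)$.

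(2) Alice sketches each of her $k$ slots separately and sends all the sketches. Bob merges those in $S_v$. By Lemma 3.1(b), the merged vector has norm $1$ or at most $1/(4D)$, according to the value of $T_v$. So a sketch needs $\Omega(M/k)$ bits.

(3) Number the slots $1,\dots,k$. For $i=1,\dots,k$ in this order, Alice inserts $\beta^{k-i}$ copies of $c_T$ into slot $i$. This takes $n$ packets.

Bob sets $w_i=1$ for $i\in S_v$, and $w_i=1/\beta$ otherwise. He gives weight $w_i\beta^{i-k}$ to the packets of slot $i$. This is a valid decay function, because

$$w_i\beta^{i-k}\le\beta^{i-k}\le w_{i+1}\beta^{i+1-k}.$$

The weighted vector has $x_i=w_ic_T$. For $u\ne v$,

$$\varphi_u(w)\le\frac1{16D}+\frac1\beta=\frac1{8D}.$$

By Lemma 3.1(b), its norm is $1$ if $T_v=1$ and at most $1/(4D)$ otherwise. Theorem A.2 again gives $\Omega(M)$. □

Table 1 collects the bounds.

**Table 1.** Worst-case space over monotone norms with insertion-only space $s$. Here $j$ and $D$ are fixed, $\varepsilon$ is a small enough constant, and polylogarithmic factors are omitted.

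| Query | Approximation | Space | Source |
|---|---|---|---|
| Sliding window | factor $2+\varepsilon$ | $O(s)$ | [17] |
| Sliding window | any fixed factor in $(1,2)$ | $\Theta(s^2)$ | Theorems 3.4, 3.6 |
| $j$ intervals | $(1,\varepsilon)$ | $\Theta(s^{2j})$ | Theorems 3.4, 3.6 |
| $j$ intervals | $(D,\varepsilon)$, with $D\le j$ | $s^{\Theta(j/D)}$ | Theorem 3.7 |
| Query-time decay | factor $D$ | $n^{\Omega(1)}$, even for $s=\mathrm{polylog}\,n$ | Theorem 3.8 |

## 4 DISCUSSION

For monotone norms, streaming and queries on a fixed number of intervals have polynomially related space, and the worst-case exponent is twice the number of intervals. In the worst case one can do essentially no better than keeping a separate copy of the streaming algorithm for each frame over the histogram's boundaries.

The results also explain the role of the linear sketches in [15]. A histogram of mergeable sketches serves any union of its buckets. Theorem 3.8 shows that this ability does not follow from efficient interval queries, even for a norm and even at the cost of a large constant factor. In the same way, the reduction from decay functions to windows, which works for sums [10], has no counterpart for general monotone norms.

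Our results have three limitations. The hard norms are constructed for the purpose, and they depend on the target accuracy through $h$. Algorithm 1 enumerates $\mathcal Q$ at query time, so it is not time-efficient. We have also not determined the dependence on $\varepsilon$, or the constant in the exponent $\Theta(j/D)$. It remains open whether a norm in common use shows any polynomial gap between insertion-only streams and sliding windows.

## A EXTERNAL THEOREMS USED IN THE PROOFS

**Theorem A.1 ([1, 2]).** *For every dimension $N'$, accuracy $\theta$ and failure probability $\gamma$, there is a random linear map with entries $\pm1$, with $O(\theta^{-2}\log(1/\gamma))$ rows, and with $O(\log N')$ seed bits per row, such that the following holds. For any fixed $\xi,\xi'\in\mathbb R^{N'}$, with probability at least $1-\gamma$, the image of $\xi$ gives an estimate $(1\pm\theta)\|\xi\|_2$. Together with the seed and $\xi'$, it also gives an estimate $\langle\xi',\xi\rangle\pm\theta\|\xi'\|_2\|\xi\|_2$.*

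Both guarantees are unchanged when the inner product is rescaled.

**Theorem A.2 (INDEX [18]).** *Alice holds a string of $\kappa$ bits and Bob holds a position in it. If one message from Alice lets Bob output the bit at this position with probability $2/3$, then the message has $\Omega(\kappa)$ bits, even with shared randomness.*

**Theorem A.3 (multiparty disjointness [9]).** *Let $p\ge2$ players hold subsets of $[\kappa]$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise pairwise disjoint. Any randomized protocol in which the players speak once, in order, and which distinguishes the two cases with probability $2/3$, communicates $\Omega(\kappa/p)$ bits in total.*
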